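# On Linearized Stability of Nonlinear Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a smooth sampled-data loop withstands, near an equilibrium, the same percentage of Denial-of-Service as its linearization. Attack time is budgeted from the initial instant, and exponential convergence is required. The actuator holds its last value, the sampling intervals range over a fixed interval, and a blocked update is delivered when the attack ends. The answer is negative: the two percentages can be arbitrarily close to 0 and 100. We then characterize the local threshold exactly. It equals the threshold of a Carleman linearization of finite order, and every smaller percentage is certified by a polynomial Lyapunov function. For generic quadratic terms it is given by a formula in two exponents of the linearized loop.

## I. Introduction

A control loop closed over a network is exposed to Denial-of-Service (DoS), that is, to intervals during which no update reaches the actuator. For nonlinear plants, De Persis and Tesi [1] considered attacks that occupy at most $\kappa+\rho t$ units of time in $[0,t]$. They used a Lyapunov function that decays at a rate $\omega_1$ in normal operation and grows at most at a rate $\omega_2$ under attack. The resulting estimate gives stability when $\rho<\omega_1/(\omega_1+\omega_2)$.

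Later work imposed the budget on every time window [2], [3] and treated output feedback [4] and quantization [5]. Closest to our question, Kato, Cetinkaya and Ishii [6], [7] obtained local stability conditions and regions of attraction from the linearized plant. All of these conditions are sufficient ones. An optimal bound is known for linear plants with a predictor at the actuator [8]. Converse Lyapunov theorems are known for the related constraint of average dwell-time [9].

This paper asks whether the nonlinear terms affect the tolerable percentage at all, when the state starts arbitrarily close to the equilibrium. For the budget of [1] they do. The attacker can remain silent while a slow mode leaks into a fast one through a nonlinear term, and then spend its savings on amplifying the leak. For smooth loops, local exponential convergence and the sampling logic of Section II, we prove the following.

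i) There are planar loops, satisfying the ISS and growth hypotheses of [1], whose threshold is arbitrarily close to 0 while that of the linearization is arbitrarily close to 1.

ii) The threshold of every loop equals that of a finite-dimensional linear system, namely a Carleman linearization of sufficiently high order.

iii) The two-rate Lyapunov argument is lossless, even if the Lyapunov function must be a polynomial sum of squares in the state and the held input.

iv) The linearization has a *recovery* exponent $r(\rho)$ and a *damage* exponent $d(\rho)$. Below the linear threshold, every nonlinearity is harmless if $d<2r$, and generic quadratic terms destroy exponential convergence if $d>2r$, apart from the endpoint value of $\rho$. The same holds with $m$ in place of 2 for nonlinearities that start at degree $m$.

v) For single-input plants with controllable linearization, a nonresonance condition allows one to approach the linear threshold by adding higher-order terms to the feedback.

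Several ideas come from earlier work. The failure of linearization for nonuniformly stable time-varying systems is the Perron effect [10]. Conditions that compare the order of a perturbation with the irregularity of one given linear system are classical [11], [12]. Here the plant is time-invariant, stability is required for a whole class of attacks, and each given nonlinearity is decided. That jamming can exploit *external* disturbances was shown in [13]. Our weighted filtrations are akin to those of [14], [15], and we use the known idea of approximating a norm by a polynomial [16]. Polynomial converse theorems without attacks are given in [17].

Section II describes the framework. Section III contains the example and the preparatory lemmas. The threshold is characterized in Section IV. Section V treats generic nonlinearities and feedback redesign, and Section VI concludes. The lemmas are proved in the Appendix.

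## II. Framework and problem overview

Consider the plant
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^{n_u},$$
and a feedback $k(x)$. Both $f$ and $k$ are $C^\infty$ and vanish at the origin. Their linear parts are $Ax+Bu$ and $Kx$.

An attack is a locally finite family of intervals $H_j=[h_j,h_j+\tau_j[$ with disjoint closures. Let $\Xi(t)=[0,t]\cap\bigcup_jH_j$.

**Assumption 1.** For some $\kappa\ge0$ and $\rho\in(0,1)$,
$$|\Xi(t)|\le\kappa+\rho t\qquad\text{for all }t\ge0.\tag{1}$$

This is the budget of [1], where $\rho$ is written $1/\tau$. Fix $0<\delta\le\Delta$. The first transmission is attempted at time 0, and the logic is as follows.

i) An attempt at a time $t$ outside the attack sets $u=k(x(t))$. The next attempt follows after a time in $[\delta,\Delta]$.

ii) An attempt in $H_j$ leaves $u$ unchanged. The next attempt occurs at $h_j+\tau_j$.

Rule ii) is that of the ideal logic in [1], and $\delta=\Delta$ gives periodic sampling. We call the closed loop $\Sigma$. Its state is $\xi=(x,u)$, with value $\xi_0$ before the first attempt.

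**Definition 1.** $\Sigma$ *tolerates* $\rho$ if for each $\kappa\geq 0$ there are $c,\beta>0$ and a class $\mathcal K$ function $\alpha$ such that
$$\|\xi(t)\|\le e^{-\beta t}\alpha(\|\xi_0\|)$$
for all $t\ge0$, all $\|\xi_0\|\le c$, all attacks satisfying (1), and all choices of the sampling intervals. The *threshold* $\rho^*$ is the supremum of the tolerated values, with $\sup\emptyset=0$.

Let $F(\xi)=(f(x,u),0)$, let $\varphi_T$ be its flow, and let $R(\xi)=(x,k(x))$.

**Definition 2.** A *certificate* is a polynomial sum of squares $V$, with $V(0)=0$, such that near the origin
$$V(\xi)\ge c\|\xi\|^N,\qquad V(\varphi_T(R(\xi)))\le e^{-\omega_1T}V(\xi),\qquad \nabla V(\xi)F(\xi)\le\omega_2V(\xi)\tag{2}$$
for all $T\in[\delta,\Delta]$ and some $c,N,\omega_1,\omega_2>0$. Its *ratio* is $\omega_1/(\omega_1+\omega_2)$.

The problem is to determine $\rho^*$ and to compare it with the threshold of the linearized loop.

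**Remark 1.** Lower bounds on $\rho^*$ apply to every event-based rule whose intervals lie in $[\delta,\Delta]$. Upper bounds concern the worst choice of intervals. Theorem 1 is an exception, since it holds for each rule separately.

## III. A preparatory analysis

### A. Attacks as words

A trajectory consists of two kinds of pieces, which we call *letters*.

- A sampling letter $S_T$, with $T\in[\delta,\Delta]$, acts by $\varphi_T\circ R$.
- A denial letter $D_T$, with $T>0$, acts by $\varphi_T$. It represents waiting after a blocked attempt.

For a word $w$, read chronologically from left to right, let $\Phi_w$ be the resulting map and $M_w$ its Jacobian at 0. Let $t(w)$ be the total duration and $a(w)$ the duration of the denial letters. The attacker's *balance* is
$$b(w)=b_\rho(w)=\rho\,t(w)-a(w).$$
A word is *admissible* if all its prefixes have nonnegative balance. Every admissible word is produced by an attack with $\kappa=0$. Conversely, the words produced under (1) have $b\ge-\kappa$.

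It follows that a certificate gives
$$V(\Phi_w(\xi_0))\le e^{(\omega_1+\omega_2)\kappa}e^{-[\omega_1-(\omega_1+\omega_2)\rho]t(w)}V(\xi_0)$$
as long as the state stays near 0. Within a sampling letter, $\|\xi\|$ grows at most by a constant factor. If $\rho$ is below the ratio, small solutions therefore never leave the neighborhood. Hence *$\Sigma$ tolerates every $\rho$ below the ratio of a certificate.*

Two facts will be used repeatedly.

**(F1)** If $b(w)\ge0$, cut $w$ after a prefix of least balance and exchange the two parts. All powers of the rotated word are admissible. Rotating a product of matrices does not change its spectrum.

**(F2)** There is an admissible word $w_0=S_\Delta D_\varepsilon$ with $b(w_0)>0$ whose action on $x$ is a local diffeomorphism. Indeed, $\det(e^{AT}+\int_0^Te^{As}BK\,ds)$ is analytic in $T$ and equals 1 at $T=0$, so its zeros are isolated.

Let $E_m$ be the space of real polynomials in $\xi$ of degree at most $m$ without constant term, with any norm. Products in $E_m$ are truncated at degree $m$. Define $L_w\phi$, $\mathcal A\phi$ and $\mathcal R\phi$ as the Taylor polynomials of degree $m$ of $\phi\circ\Phi_w$, $\nabla\phi\,F$ and $\phi\circ R$. Then $L_w$ preserves products, $\mathcal R^2=\mathcal R$, and
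$$L_{D_T}=e^{T\mathcal A},\qquad L_{S_T}=\mathcal Re^{T\mathcal A},\qquad L_{vw}=L_vL_w.\tag{3}$$
This is the Carleman linearization of order $m$. It involves only the Taylor terms of $f$ and $k$ up to degree $m$.

We say that $E_m$ *decays at $\rho$* if $\|L_w\|\le Ce^{-\beta t(w)}$ for some $C,\beta>0$ and all admissible $w$. Equivalently, the Taylor coefficients of $\Phi_w$ up to degree $m$ satisfy such a bound. Put
$$\rho_m=\sup\{\rho:\ E_m\text{ decays at }\rho\}.$$
Then $\rho_1\ge\rho_2\ge\cdots$, and $\rho_1$ is the threshold of the linearized loop.

### B. Failure of linearization

Let $m\geq2$, $1<\gamma\le2$ and $0<\mu:=m\varepsilon<1$. Consider
$$\dot x_1=-x_1+u+x_2^m,\qquad \dot x_2=-\varepsilon x_2,\qquad k(x)=-\gamma x_1.\tag{4}$$
With $u=k(x+e)$, the function $V=x_1^2+x_2^2+x_2^{2m}/\mu$ satisfies $V\ge\|x\|^2$ and $\dot V\le-2\varepsilon V+4\|e\|^2$. Thus the ISS hypothesis and Assumption 2 of [1] hold globally.

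**Theorem 1.** *Let $\Delta\le1/3$, $m\ge2$ and $\eta\in(0,1)$. There are $\gamma,\varepsilon$ for which (4) has $\rho_1>1-\eta$ and $\rho^*<\eta$. Moreover, whichever rule selects the sampling intervals, attacks with $\kappa=0$ and $\rho=\eta$ produce arbitrarily large excursions from arbitrarily small initial states.*

*Proof.* Let $M(T)=(1+\gamma)e^{-T}-\gamma$. In the linearized loop, holding a sample for a time $T$ multiplies $x_1$ by $M(T)$.

Fix $\rho\in(1-\eta,1)$ and let $T_1=2\Delta/(1-\rho)$. Such a hold has balance at most $\Delta-(1-\rho)T$. This is always at most $\Delta$, and it is at most $-\Delta$ when $T\ge T_1$. For $\gamma=1$ we have $\max_{[\delta,T_1]}|M|<1$. We can therefore fix $p>0$, and then $\gamma>1$, so that
$$|M|\le e^{-p\Delta}\ \text{ on }[\delta,T_1],\qquad |M|\le\gamma\le e^{p\Delta}\ \text{ on }[0,\infty[.$$
Hence $|x_1|\le e^{-pb_\rho(w)}|x_1(0)|$ along admissible words.

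If $w$ is admissible for $\rho'<\rho$, then $b_\rho(w)\ge(\rho-\rho')t(w)$, and its last sample is taken no earlier than $(1-\rho')t(w)-\Delta$. So $x_1$ and $u$ decay exponentially, as does $x_2$. Thus $\rho_1\ge\rho$ for every $\varepsilon$.

In the nonlinear loop put $y=x_2^m$. Integration over a hold of length $T$ gives
$$y^+=e^{-\mu T}y,\qquad x_1^+-\sigma(T)y^+=M(T)\,\big(x_1-\sigma(T)y\big),$$
where
$$\frac1{\sigma(T)}=(1-\mu)\Big(1+\gamma\,\frac{e^T-1}{e^{(1-\mu)T}-1}\Big).$$
The function $\sigma$ is positive and strictly decreasing. For $T\le\Delta$ we have $0\le M(T)\le e^{-\mu T}$, so $x_1^+/y^+$ is a convex combination of $x_1/y$ and $\sigma(T)$. Start with $y>0$ and $x_1\ge\sigma(\Delta)y$. Without attacks, these inequalities persist at all sampling times.

Choose $T_*$ with $M(T_*)<-1$, so that $T_*>\Delta$. The number $\lambda_*=T_*^{-1}\log|M(T_*)|$ is positive and independent of $\varepsilon$. Now let $\rho\in(0,1)$ be arbitrary. The attacker waits until a sampling time $t$ and then jams
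$$[t+iT_*+\delta,\ t+(i+1)T_*[\,,\qquad 0\le i<j:=\Big\lfloor\frac{\rho t}{(1-\rho)T_*}\Big\rfloor .$$
This satisfies (1) with $\kappa=0$ and forces $j$ holds of length $T_*$. After them,
$$|x_1-\sigma(T_*)y|\ge\big(\sigma(\Delta)-\sigma(T_*)\big)\,y(0)\,e^{\lambda_*jT_*-\mu t}.$$
The right side tends to infinity with $t$ whenever $\rho>\mu/(\mu+\lambda_*)$. It remains to choose $\varepsilon$ so that $\mu/(\mu+\lambda_*)<\eta$. ∎

**Remark 2.** The effect is specific to (1). Suppose that the budget holds on every window, as in [2], [3], and that $\rho<\rho_1$. Then the linearized loop halves the norm over every sufficiently long stretch of letters. Over stretches of bounded duration the nonlinear remainder is $O(\|\xi\|^2)$, so the nonlinear loop also contracts. Thus (4) locally withstands almost 100% of DoS under one budget and almost none under the other.

### C. Recovery, damage and prices

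Fix $\rho$. A *module* is a finite-dimensional real space $G$ with two operators $\mathcal A,\mathcal R$, on which words act by (3). A subspace is invariant under all $L_w$ exactly when it is invariant under $\mathcal A$ and $\mathcal R$. Writing $\operatorname{sr}$ for the spectral radius, consider
$$\operatorname{sr}(L_w|G)\le e^{-p\,b(w)}.\tag{5}$$
We say that $G$:

- *recovers at rate $p$* if (5) holds whenever $b(w)\ge0$;
- *has damage at most $p$* if (5) holds whenever $b(w)<0$;
- *has price $p$* if (5) holds for all words.

Given an invariant subspace $G'$, each of these properties holds for $G$ exactly when it holds for both $G'$ and $G/G'$.

**Assumption 2.** $\rho_1>0$.

This assumption is in force from now on. If it fails then $\rho^*=0$, by the upper bound in Theorem 2, whose proof does not use it.

For $0<\rho<\rho_1$ define
$$r(\rho)=\inf_{b(w)>0}\frac{-\log\operatorname{sr}(M_w)}{b(w)},\qquad d(\rho)=\sup_{b(w)<0}\frac{\log^+\operatorname{sr}(M_w)}{|b(w)|}.$$
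Thus $r$ is the least decay per unit of budget saved, and $d$ is the greatest growth per unit of budget spent. Let
$$\theta_m=\sup\{\rho<\rho_1:\ d(\rho)<m\,r(\rho)\}.\tag{6}$$
These numbers depend only on $A,B,K,\delta,\Delta$.

**Lemma 1.** *The matrix $A+BK$ is invertible. For $\rho<\rho_1$ we have $0<r<\infty$ and $d<\infty$, and $E_m$ recovers at rate $r$ and has damage at most $md$. Moreover, $d<mr$ for $\rho<\theta_m$, while $d>mr$ for $\theta_m<\rho<\rho_1$. Finally, $\theta_m\uparrow\rho_1$.*

Different parts of a module may have different prices. This does no harm if the parts are coupled in the right order.

**Lemma 2.** *Let $\eta>0$.*

*(a) If $G$ has price $p$, then $\|L_w\|\le C_\eta e^{-pb(w)+\eta t(w)}$ for all words.*

*(b) Let $G=G^1\supset\dots\supset G^{l+1}=0$ be invariant subspaces such that $G^i/G^{i+1}$ has price $p_i$, with $0<p_1\le\dots\le p_l$. Then the same bound holds with $p=p_1$ for admissible words. In particular, $G$ decays at every $\rho'<\rho$.*

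Conversely, decay produces such an ordering. Given seminorms $\|\cdot\|_s$, $s\geq 0$, on $E_m$, define
$$\nu(\phi)=\liminf_{s\to\infty}\frac{-\log\|\phi\|_s}{s},\qquad I_p=\{\nu\ge p\},\qquad I_{>p}=\{\nu>p\}.$$
These sets are nested subspaces, so $\nu$ takes finitely many values.

**Lemma 3.** *Suppose that for every word $v$, all large $s$ and all $\phi$,*
$$\|L_v\phi\|_s\le\|\phi\|_{s+b(v)}+C_ve^{-Ps}\|\phi\|.\tag{7}$$
*Then $I_p$ is invariant for $p\le P$, and $I_p/I_{>p}$ has price $p$ for $0<p<P$.*

**Lemma 4.** *Suppose that $\rho<\rho_1$ and that $E_m$ decays at $\rho$. Take*
$$\|\phi\|_s=\sup\{\|L_w\phi\|:\ w\text{ admissible},\ b(w)\ge s\}.$$
*For every $p>0$, the space $I_p$ is invariant and recovers at rate $p$, and $I_p/I_{>p}$ has price $p$. Moreover, $\nu\ge r$ and $\nu(\phi\psi)\ge\nu(\phi)+\nu(\psi)$.*

The last lemma converts prices into the weights of a Lyapunov function.

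**Lemma 5.** *Let $y_1,\dots,y_l$ be vector-valued polynomials vanishing at 0, let $p_i>0$, and put $W=\max_i\|y_i\|^{1/p_i}$. Suppose that for some $\eta>0$ we have $\|\xi\|=O(W^\eta)$ and*
$$\nabla y_i\,F=A_iy_i+O(W^{p_i+\eta}),\qquad y_i\circ\varphi_T\circ R=e^{TA_i}R_iy_i+O(W^{p_i+\eta})\tag{8}$$
*as $\xi\to0$, uniformly in $T\in[\delta,\Delta]$. Suppose also that the module defined by $(A_i^\top,R_i^\top)$ has price $p_i$. Then every $\rho'\in(0,\rho)$ is the ratio of a certificate.*

## IV. The exact threshold

We apply Lemma 3 twice. Applied to the true reachable sets, it gives a necessary condition. Applied to Taylor coefficients, through Lemma 4, it gives a sufficient one.

**Theorem 2.** *Consider $\Sigma$ under Assumptions 1 and 2. For every $m\ge1$,*
$$\min\{\rho_m,\theta_{m+1}\}\le\rho^*\le\rho_m.\tag{9}$$
*In particular, $\theta_2\le\rho^*\le\rho_1$, and $\rho^*=\rho_m$ for all sufficiently large $m$. Every number in $(0,\rho^*)$ is the ratio of a certificate.*

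*Proof of the upper bound.* Suppose that $\Sigma$ tolerates $\rho$, and take $c,\beta$ from Definition 1 with $\kappa=0$. Let
$$\Omega_s=\{\Phi_w(\xi):\ \|\xi\|\le c,\ w\text{ admissible},\ b(w)\ge s\},\qquad\|\phi\|_s=\sup_{\Omega_s}|\phi|.$$
Since $b(w)\le t(w)$, the set $\Omega_s$ lies in a ball of radius $Ce^{-\beta s}$. Hence $\nu\ge\beta$.

The word $w_0$ of (F2) maps each small ball about 0 in the $x$-space onto a set containing a fixed fraction of that ball. Using its powers, we find $C_0$ such that the $x$-projection of $\Omega_s$ contains the ball of radius $e^{-C_0s}$ for large $s$. Consequently, a polynomial in $x$ alone that has a nonzero term of degree at most $m$ satisfies $\nu\le C_0m$.

Choose $P>C_0m$ and $N\ge m$ with $(N+1)\beta\ge P$. For each word $v$ and large $s$ we have $\Phi_v(\Omega_s)\subset\Omega_{s+b(v)}$. Taylor's formula then gives (7) on $E_N$. By Lemmas 3 and 2(b), the module $E_N/I_P$ decays at every $\rho'<\rho$.

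Let $\pi:E_N\to E_m$ be the truncation. If $\phi\in I_P$, then $\mathcal R\phi$ lies in $I_P$ and depends on $x$ alone, so $\pi\mathcal R\phi=0$. Thus $\pi\mathcal R$ factors through $E_N/I_P$. A nonempty admissible word begins with a sampling letter, and therefore
$$L_w\pi=\pi L_w=\pi\mathcal RL_w.$$
Hence $E_m$ decays at every $\rho'<\rho$, which proves $\rho^*\le\rho_m$.

*Proof of the lower bound.* Let $\rho<\min\{\rho_m,\theta_{m+1}\}$, and now take $\nu$ from Lemma 4. Put
$$P=\max\{r,d\}<(m+1)r,\qquad\bar\nu=\min\{\nu,P\}.$$
Let $p_1<\dots<p_l=P$ be the values of $\bar\nu$, so that $p_1\geq r$. Let $J$ be the span of the truncated products $\phi\psi$ with $\bar\nu(\phi)+\bar\nu(\psi)>P$. It is invariant and contained in $I_P$. Define
$$G_i=I_{p_i}/I_{p_{i+1}}\quad(i<l),\qquad G_l=I_P/J.$$

*Step 1: each $G_i$ has price $p_i$.* For $i<l$ this is Lemma 4, which also shows that $G_l$ recovers at rate $P$. It suffices to prove that $E_m/J$ has damage at most $P$.

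Let $E'\supset J$ consist of the polynomials without linear term. The quotient $E_m/E'=E_1$ has damage at most $d\le P$. Multiplication maps $E_m\otimes E_m$ onto $E'/J$ and intertwines $L_w\otimes L_w$ with $L_w$. It vanishes on
$$\sum_{p_i+p_j>P}I_{p_i}\otimes I_{p_j}.$$
Modulo this subspace, $L_w\otimes L_w$ is block triangular. Its diagonal blocks act on the spaces $G_i\otimes G_j$ with $p_i+p_j\le P$, for which necessarily $i,j<l$. When $b(w)<0$, their spectral radii are at most $e^{(p_i+p_j)|b(w)|}\le e^{P|b(w)|}$, as required.

*Step 2: the elements of $J$ are negligible.* For each nonzero $G_i$, let $y_i$ be a column of polynomials representing a basis of $G_i$. Let $z$ be a column containing a basis of $J$. Put
$$W=\max_i\|y_i\|^{1/p_i},\qquad W_+=\max\{W,\|z\|^{1/P}\}.$$
Near 0, each element of $I_{p_i}$ is $O(W_+^{p_i})$. In particular, $\|\xi\|=O(W_+^r)$.

A truncated product differs from the true product by $O(\|\xi\|^{m+1})=O(W_+^{(m+1)r})$. By the definition of $J$, it follows that $\|z\|=O(W_+^{P+\eta})$ for some $\eta>0$. So $\|z\|^{1/P}<W_+$ for small $\xi\ne0$, and $W_+=W$ near 0.

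*Step 3: the certificate.* Let $A_i,R_i$ be the matrices such that $\mathcal Ay_i=A_iy_i$ and $\mathcal Ry_i=R_iy_i$ in $G_i$. Each error in (8) consists of elements of $I_{p_{i+1}}$, or of $J$ when $i=l$, plus a Taylor remainder $O(\|\xi\|^{m+1})$. By Step 2, (8) holds after decreasing $\eta$. Lemma 5 gives certificates of all ratios below $\rho$. This proves (9).

Finally, if $\rho^*=\rho_1$ then all $\rho_m$ equal $\rho^*$. Otherwise $\theta_{m+1}>\rho^*$ for large $m$, and (9) forces $\rho_m=\rho^*$. In both cases $\min\{\rho_m,\theta_{m+1}\}\to\rho^*$, which gives the claim on certificates. ∎

**Remark 3.** The upper bound used only $\kappa=0$. Hence the local threshold does not depend on $\kappa$.

**Remark 4.** Suppose that the lowest-degree form of a certificate is positive definite. That form satisfies (2) for the linearized loop. Then $E_1$ has a price for each $\rho$ below the ratio, so $d\le r$ there, and the ratio is at most $\theta_1$. Beyond $\theta_1$, no quadratic certificate exists, and different directions must be given different degrees.

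## V. Generic nonlinearities and feedback redesign

Theorem 2 places $\rho^*$ in $[\theta_2,\rho_1]$. We now show that the typical value is the left endpoint. Let $\mathcal H_m$ be the space of homogeneous polynomials of degree $m$ in $(x,u)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $m\ge2$. Fix $k$ and the Taylor terms of $f$ of degree less than $m$. Let $g\in\mathcal H_m^n$ be the term of degree $m$ of $f$. There is a proper, possibly empty, affine subspace $Z\subset\mathcal H_m^n$ such that $\rho^*\le\theta_m$ for all $g\notin Z$, whatever the higher-order terms.*

*If, in addition, $f$ and $k$ have no terms of degrees $2,\dots,m-1$, then $\rho^*=\theta_m$ for all $g\notin Z$. In particular, $\rho^*=\theta_2$ for generic quadratic terms.*

*Proof.* Under the additional hypothesis $\rho_{m-1}=\rho_1$, so (9) gives $\rho^*\ge\theta_m$. It remains to prove the first claim, and we may assume $\theta_m<\rho_1$.

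*Step 1: reduction.* The terms of $\Phi_w$ of degree less than $m$ do not depend on $g$. Its term of degree $m$ is $c_w+\Gamma_wg$, where the linear map $\Gamma_w$ depends only on $w$ and $A,B,K$. Hence
$$Z_\rho=\{g:\ E_m\text{ decays at }\rho\}$$
is affine or empty, and these sets are nested. We show that $Z_\rho$ is proper for $\theta_m<\rho<\rho_1$. Their union $Z$ is then proper, and $\rho^*\le\rho_m\le\theta_m$ outside $Z$.

Suppose that some such $Z_\rho$ is the whole space. By subtraction, $\Gamma_wg$ decays for every $g$. Thus $E_m$ decays at $\rho$ for each of the loops
$$f=Ax+Bu+g,\qquad k=Kx,$$
and we work with these from now on. The space $X=\mathcal H_1\oplus\mathcal H_m$ is invariant, and $\mathcal R$ does not depend on $g$. If $\mathcal A_0$ denotes the operator for $g=0$, then
$$\mathcal A(\ell+\psi)=\mathcal A_0\ell+\ell(g,0)+\mathcal A_0\psi,\qquad \ell\in\mathcal H_1,\ \psi\in\mathcal H_m.$$

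By Lemma 1 we can choose $P$ with $mr<P<d$. Let $I^g=I_P\cap X$, with $I_P$ from Lemma 4. Let $U^g\subset E_1$ consist of the linear parts of its elements, and put $U=\bigcap_gU^g$. These subspaces are invariant.

Each $E_1/U^g$ is a quotient of $X/I^g\subset E_m/I_P$, so it has damage at most $P$. The same holds for $E_1/U$, which embeds in a finite direct sum of these modules. We shall prove that
$$\operatorname{sr}(L_w|U)\le1\qquad\text{for all words }w.\tag{10}$$
This gives $d\le P$, a contradiction.

*Step 2: a slow quotient.* The space $I'=I^g\cap\mathcal H_m$ does not depend on $g$ and recovers at rate $P$. Since $mr<P$, there is a word $v$ with $b(v)>0$ and
$$e^{-Pb(v)}<\operatorname{sr}(M_v)^m=\operatorname{sr}(L_v|\mathcal H_m)<1.$$
So $L_v$ is not nilpotent on $\mathcal H_m/I'$. Among the quotient modules of $\mathcal H_m/I'$ on which $L_v$ is not nilpotent, let $Y$ have least dimension. Then
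$$\ker\mathcal A_0\cap\ker\mathcal R=0\quad\text{in }Y.\tag{11}$$
Indeed, this intersection is invariant, and $L_v$ vanishes on it because $v$ contains a sampling letter.

*Step 3: a dimension count.* On $E_1$, the operator $\mathcal R\mathcal A_0$ annihilates the forms in $u$. It acts invertibly, through $A+BK$, on the forms in $x$. The invariant space $U$ therefore splits as $U_x\oplus U_u$, where the summands consist of forms in $x$ and in $u$.

Define $q_g:U\to Y$ by $q_g(\ell)=[\psi]$, where $\ell+\psi\in I^g$. Invariance of $I^g$ gives
$$q_g\mathcal R=\mathcal Rq_g,\qquad (q_g\mathcal A_0-\mathcal A_0q_g)\ell=[\ell(g,0)].\tag{12}$$
Let $\mathcal Q$ be the space of linear maps $q:U\to Y$ with $q\mathcal R=\mathcal Rq$ and $\mathcal A_0q(U_u)=0$. Every $q_g$ belongs to $\mathcal Q$. As $g$ varies, the last expression in (12) runs through all linear maps $U_x\to Y$. Hence
$$\dim\mathcal Q\ge\dim\operatorname{Hom}(U_x,Y).$$
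Since $\mathcal RU_u\subset U_x$, (11) shows that restriction to $U_x$ is injective on $\mathcal Q$. It therefore maps $\mathcal Q$ onto $\operatorname{Hom}(U_x,Y)$.

Suppose that $\mathcal R\ell\ne0$ for some $\ell\in U_u$. Then every element of $Y$ has the form $q(\mathcal R\ell)=\mathcal Rq(\ell)$ with $q\in\mathcal Q$. So $\mathcal R$ maps $\ker\mathcal A_0$ onto $Y$. This forces $\mathcal A_0=0$ on $Y$, and the idempotent $\mathcal R$ is the identity there. Then $L_v$ is the identity on $Y$, contrary to Step 2.

Thus $\mathcal R$ and $\mathcal A_0$ vanish on $U_u$, where each $L_w$ is zero or the identity. On $U/U_u$ the operator $\mathcal R$ is the identity, so $L_w=e^{t(w)\mathcal A_0}$. There $\mathcal A_0$ is Hurwitz, because $\operatorname{sr}(M_{S_\Delta})<1$. This proves (10). ∎

For controllable single-input plants, the loss comes from modes that the gain $K$ does not observe. Unless there is a resonance, it can be repaired.

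**Theorem 4.** *Let Assumptions 1 and 2 hold, let $n_u=1$, and let $(A,B)$ be controllable. Let $\mathcal N$ be the unobservable subspace of $(K,A)$.*

*(a) If $\mathcal N=0$, then $\rho^*=\rho_1$ whatever the nonlinear terms.*

*(b) Suppose that no eigenvalue of $A$ on $\mathbb R^n/\mathcal N$ is a sum of two or more eigenvalues of $A|_{\mathcal N}$, with repetitions allowed. Then each $\rho<\rho_1$ is tolerated under some polynomial feedback with linear part $K$.*

*Proof.* Choose coordinates $x=(x_a,x_b)$ with $\mathcal N=\{x_a=0\}$. Let $A_a,A_b$ be the diagonal blocks of $A$, and let $B_a,K_a$ be the corresponding blocks of $B,K$. The linear forms in $(x_a,u)$ make up an invariant subspace $G\subset E_1$. The dual action is given by
$$\hat A=\begin{pmatrix}A_a&B_a\\0&0\end{pmatrix},\qquad \hat R=I-\hat b\hat c,\qquad \hat b=\begin{pmatrix}0\\1\end{pmatrix},\quad \hat c=(-K_a\ \ 1).$$
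The pair $(\hat A,\hat b)$ is controllable. The pair $(\hat c,\hat A)$ is observable by the Hautus test: use observability of $(K_a,A_a)$ at nonzero eigenvalues, and invertibility of $A_a+B_aK_a$ at zero. A nonzero subspace invariant under $\hat A$ and $\hat R$ is therefore not contained in $\ker\hat c$. It then contains $\hat b$, and so it is the whole space. Thus $G$ is irreducible.

Fix $\rho<\rho_1$ and apply Lemma 4 with $m=1$. By irreducibility, $\nu$ has a single value $p\in[r,\infty]$ on $G\setminus\{0\}$. If $p$ is finite, it is a price of $G$. On $E_1/G$, words act through $e^{t(w)A_b}$ with $A_b$ Hurwitz, so this quotient has damage 0 and price $r$. It follows that $d\le p$. Hence $P=\max\{r,d\}\le p$, and $P$ is a price of $G\subset I_P$.

If $\mathcal N=0$, then $E_1=G$ recovers at rate $P$, so $d\le r$. Thus $\theta_2=\rho_1$, and (a) follows from Theorem 2.

For (b), it suffices to find a feedback that tolerates all $\rho'<\rho$. If $d\le r$, then $k=Kx$ does so by Theorem 2. Otherwise choose $m$ with $(m+1)r>d$.

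By nonresonance, the operator $h\mapsto A_ah-\nabla h\,A_bx_b$ is invertible on homogeneous polynomial maps of each degree at least 2. Solving degree by degree gives a polynomial $h(x_b)=O(\|x_b\|^2)$ such that $\zeta=x_a-h(x_b)$ satisfies
$$\nabla\zeta\,f=O(\|x_b\|^{m+1})\quad\text{on }\{\zeta=0,\ u=0\}.$$
Take $k=K_a\zeta$, $y_1=x_b$ and $y_2=(\zeta,u)$. Then $y_1\circ R=y_1$, $y_2\circ R=\hat Ry_2$, and
$$\nabla y_1F=A_by_1+O(\|y_2\|+\|\xi\|^2),\qquad\nabla y_2F=\hat Ay_2+O(\|\xi\|\|y_2\|+\|\xi\|^{m+1}).$$
By Gronwall's inequality, the same error bounds hold over a sampling letter. Lemma 5 applies with $p_1=r$ and $p_2=d$. ∎

The redesigned feedback vanishes on an approximate invariant manifold of the uncontrolled plant. The same idea works exactly in (4): the feedback $k=-\gamma\big(x_1-x_2^m/(1-\mu)\big)$ makes the loop conjugate to its linearization. One higher-order term thus raises the threshold in Theorem 1 from below $\eta$ to above $1-\eta$.

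## VI. Conclusions

When attack time is budgeted from the initial instant, nonlinear terms can change the tolerable percentage of DoS in every neighborhood of the equilibrium. The local threshold is nevertheless that of a finite Carleman linearization, and polynomial two-rate Lyapunov functions approach it. For generic quadratic terms it equals $\theta_2$, the point at which damage overtakes twice the recovery, or $\rho_1$ if this never happens.

The analysis assumes that a blocked update is delivered as soon as the attack ends, and the general upper bounds concern exponential convergence. We have not determined whether mere asymptotic convergence has the same threshold. The quantities $\rho_m$ and $\theta_m$ are of joint spectral radius type, and their efficient computation is also left open.

## VII. Appendix

**Proof of Lemma 1.** Let $\rho<\rho_1$. By (F1), $\operatorname{sr}(M_w)\le e^{-\beta t(w)}$ whenever $b(w)\ge0$. Hence $r\ge\beta>0$. By (F2), $\operatorname{sr}(M_{w_0})>0$, so $r<\infty$. If $(A+BK)x=0$, then $M_{S_\Delta}$ fixes $(x,Kx)$, so $x=0$.

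A word with $\operatorname{sr}(M_w)>1$ has $b_{\rho'}(w)<0$ for every $\rho'<\rho_1$. Taking $\rho'>\rho$ gives $|b_\rho(w)|\ge(\rho'-\rho)t(w)$. Since $\|M_w\|\le e^{Ct(w)}$, we get $d<\infty$. For these words $|b_\rho(w)|$ decreases with $\rho$, so $d$ is nondecreasing.

Writing $b/\rho=t-a/\rho$ shows that $\rho\,r(\rho)$ is nonincreasing, so $r$ is strictly decreasing. The claims on $\theta_m$ follow. Finally, each eigenvalue of $L_w$ on $E_m$ is a product of between 1 and $m$ eigenvalues of $M_w$. This gives the claims on $E_m$. ∎

**Proof of Lemma 2.** Merge consecutive denial letters, and split the results into as few letters of duration at most $\Delta$ as possible. This preserves $L_w$, $t$, $b$ and admissibility. We obtain $w=v_1\cdots v_N$ with $N\le C(1+t(w))$.

(a) For letters $v$ of duration at most $\Delta$, the matrices $e^{pb(v)}L_v$ form a bounded set. All their products have spectral radius at most 1. The Berger–Wang theorem [18] states that the joint spectral radius of a bounded set of matrices equals the supremum of $\operatorname{sr}(\Pi)^{1/N}$ over all $N$ and all products $\Pi$ of length $N$. Hence products of length $N$ have norm at most $C_\eta e^{\eta N}$ for every $\eta>0$. This proves (a).

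(b) In a basis adapted to the subspaces, each $L_v$ maps level $i$ into levels $\ge i$. Expand $L_w$ into blocks. The terms correspond to sequences of levels $i_0\ge i_1\ge\dots\ge i_N$, and there are polynomially many in $N$. Each term consists of at most $l$ runs of diagonal blocks and at most $l-1$ bounded off-diagonal blocks.

Put $b_j=b(v_1\cdots v_j)\ge0$. By (a), the norm of a term is at most $C_\eta e^{\eta t(w)-\Lambda}$, where
$$\Lambda=\sum_{j=1}^Np_{i_j}(b_j-b_{j-1})=p_{i_N}b_N+\sum_{j=1}^{N-1}(p_{i_j}-p_{i_{j+1}})b_j\ge p_1b(w).$$
Since $\eta$ is arbitrary, the polynomial factor can be absorbed. A word admissible for $\rho'<\rho$ is admissible for $\rho$ and has $b_\rho\ge(\rho-\rho')t$. This gives the last claim. ∎

**Proof of Lemma 3.** By (7), $\nu(L_v\phi)\ge\min\{\nu(\phi),P\}$, which proves invariance. Extend the seminorms to complex polynomials by $\sup_{|z|=1}\|\operatorname{Re}(z\phi)\|_s$. This preserves (7).

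Let $\lambda$ be an eigenvalue of $L_v$ on $I_p/I_{>p}$, and write $b=b(v)$. There are $\phi,\psi$ with
$$L_v\phi=\lambda\phi+\psi,\qquad\nu(\phi)=p<\nu(\psi).$$
Put $\chi(s)=e^{ps}\|\phi\|_s$ and $\vartheta=|\lambda|e^{pb}$. Then $\chi(s)\le e^{o(s)}$. For some $\eta>0$ and all large $s$, (7) gives
$$\vartheta\,\chi(s)\le\chi(s+b)+Ce^{-\eta s}.$$
Suppose that $\vartheta>1$, and iterate $j=\lfloor s/(2|b|+1)\rfloor$ times. All arguments stay in $[s/2,3s/2]$, so
$$\chi(s)\le\vartheta^{-j}e^{o(s)}+C'e^{-\eta s/2}.$$
This implies $\nu(\phi)>p$, a contradiction. Hence $|\lambda|\le e^{-pb}$. ∎

**Proof of Lemma 4.** If $w$ is admissible and $b(w)\ge t(v)$, then $wv$ is admissible. So (7) holds with $C_v=0$, and Lemma 3 applies for every $P$. Decay gives $\nu\ge\beta>0$. The product inequality holds because $L_w$ preserves products.

To prove recovery, we may assume by (F1) that the powers of $w$ are admissible. If $b(w)>0$ and $\phi\in I_p$, then
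$$\|L_w^j\phi\|\le\|\phi\|_{jb(w)}\le e^{-(p-o(1))jb(w)}.$$
If $b(w)=0$, the powers of $L_w$ are bounded. So $I_p$ recovers at rate $p$.

Now take $P>\max\{r,md\}$. By Lemma 1, $I_P$ has price $P$, and each $I_p/I_{>p}$ also has price $\max\{p,r\}$. Lemma 2(b) gives $\|L_w\|\le C_\eta e^{-rb(w)+\eta t(w)}$ for admissible words. A weighted geometric mean with the bound $Ce^{-\beta t(w)}$ yields
$$\|L_w\|\le C'_\eta\exp\Big(-\frac{\beta}{\beta+\eta}\,r\,b(w)\Big).$$
Letting $\eta\to0$ proves $\nu\ge r$. ∎

**Proof of Lemma 5.** Choose $\rho'<\sigma<\sigma'<\rho$. For the $i$-th module define
$$|y|_i=\sup_we^{p_ib_{\sigma'}(w)}\|L_w^\top y\|,$$
where the empty word is included. This is a norm, finite by Lemma 2(a). For the respective letter durations $T$ it satisfies
$$|e^{TA_i}R_iy|_i\le e^{-p_i\sigma'T}|y|_i,\qquad|e^{TA_i}y|_i\le e^{p_i(1-\sigma')T}|y|_i.$$
Choose positive rationals $q_i$ so close to $p_i$ that
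$$q_i\sigma<p_i\sigma',\qquad q_i(1-\sigma)>p_i(1-\sigma'),\qquad q_i<(p_i+\eta)\min_j\frac{q_j}{p_j}.\tag{13}$$
Take $Q$ large and such that all $n_i=Q/q_i$ are even integers. Let $\mathcal B_i$ be the dual unit ball of $|\cdot|_i$, and put
$$V_i(y)=\int_0^\infty\!\!\int_{\mathcal B_i}\Big(e^{-q_i(1-\sigma)s}\langle z,e^{sA_i}y\rangle\Big)^{n_i}dz\,ds.$$
The integral converges by (13). It is a positive definite form of degree $n_i$. As an integral of squares it has a positive semidefinite Gram matrix, so it is a sum of squares. Shifting $s$ shows that
$$\nabla V_i(y)A_iy\le Q(1-\sigma)V_i(y).$$

The function in parentheses is continuous, decays exponentially in $s$, and has maximal modulus $|y|_i$. Hence the norms $V_i^{1/n_i}$ converge pointwise to $|\cdot|_i$ as $Q\to\infty$. By convexity, the convergence is uniform on the unit sphere. By (13) and $T\ge\delta$, we can fix $Q$ so that
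$$V_i(e^{TA_i}R_iy)\le e^{-Q\sigma T}V_i(y).$$

Let $V=\sum_iV_i(y_i)$. Then $\|y_i\|=O(V^{1/n_i})$. Together with $\|\xi\|=O(W^\eta)$, this gives the lower bound in (2). The last inequality in (13) gives $W^{p_i+\eta}=o(V^{1/n_i})$. By (8) and the homogeneity of $V_i$,
$$V\circ\varphi_T\circ R\le\big(e^{-Q\sigma T}+o(1)\big)V,\qquad\nabla V\,F\le\big(Q(1-\sigma)+o(1)\big)V.$$
Thus (2) holds near 0 with $\omega_1=Q\rho'$ and $\omega_2=Q(1-\rho')$. ∎

## References

[1] C. De Persis and P. Tesi. On resilient control of nonlinear systems under Denial-of-Service. arXiv:1404.1668, 2014.

[2] C. De Persis and P. Tesi. Input-to-state stabilizing control under Denial-of-Service. *IEEE Trans. Automat. Control*, 60, 2015.

[3] C. De Persis and P. Tesi. Networked control of nonlinear systems under Denial-of-Service. *Systems Control Lett.*, 96, 2016.

[4] V. S. Dolk, P. Tesi, C. De Persis and W. P. M. H. Heemels. Event-triggered control systems under Denial-of-Service attacks. *IEEE Trans. Control Netw. Syst.*, 4, 2017.

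[5] M. Shi, S. Feng and H. Ishii. Quantized state feedback stabilization of nonlinear systems under Denial-of-Service. arXiv:2104.04333.

[6] R. Kato, A. Cetinkaya and H. Ishii. Security analysis of linearization for nonlinear networked control systems under DoS. *IEEE Trans. Control Netw. Syst.*, 8, 2021.

[7] R. Kato, A. Cetinkaya and H. Ishii. Linearization-based quantized stabilization of nonlinear systems under DoS attacks. arXiv:2012.06273.

[8] S. Feng and P. Tesi. Resilient control under Denial-of-Service: robust design. arXiv:1603.02564.

[9] M. Della Rossa and A. Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.

[10] O. Perron. Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.*, 32, 1930.

[11] G. A. Leonov and N. V. Kuznetsov. Time-varying linearization and the Perron effects. *Int. J. Bifurcation Chaos*, 17, 2007.

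[12] N. A. Izobov. *Lyapunov Exponents and Stability*. Cambridge Scientific Publishers, 2012.

[13] A. Cetinkaya, H. Ishii and T. Hayakawa. Effects of jamming attacks on wireless networked control systems under disturbance. *IEEE Trans. Automat. Control*, 68, 2023.

[14] H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review*, 33, 1991.

[15] M. Guysinsky and A. Katok. Normal forms and invariant geometric structures for dynamical systems with invariant contracting foliations. *Math. Res. Lett.*, 5, 1998.

[16] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003.

[17] M. M. Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. *IEEE Trans. Automat. Control*, 54, 2009.

[18] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166, 1992.
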